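# Better Winners, Slower Alignment: A Sharp Lower Bound for Response Rewriting in Online DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data can be improved by *rewriting*: the chosen response is replaced by the best of $K$ fresh samples whenever that sample has higher reward, and the rejected response is kept. We determine the effect of rewriting on online Direct Preference Optimization (DPO) in the linear alignment model of Kim, Bai, Wang and Chen (2025). We grant an exact reward oracle, infinite data of full support, and exact optimization. Without rewriting, the parameter error after $t$ rounds is $\Theta(1/t)$. We prove that, for a sufficiently biased reference policy, rewriting leaves an error of $\Omega((\log t)^{-3/2})$. This rate is attained, and we compute its leading constant. For bounded prompts and a small bias, the same procedure converges geometrically. Near the optimum, the transition occurs at a bias of order $\sqrt{\log K}$ standard deviations. Thus an operation that can only improve each chosen response may increase the required number of rounds exponentially.

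## 1 Introduction

DPO (Rafailov et al., 2023) fits a policy directly to pairs of chosen and rejected responses. In its online form, each trained policy becomes the next reference and helps produce the next dataset. Experiments suggest that the chosen responses are the part of the data most worth improving (Pan et al., 2025).

K. R. Kim et al. (2025) introduced a Gaussian linear alignment model to explain such gains. They show that online DPO converges in this model at rate $1/t$, and they argue that best-of-$K$ sampling helps most when the policy is strongly biased. Their analysis gives each new pair a fresh Bradley–Terry (BT) label. Their language-model experiments, however, use rewriting, in which only the chosen response changes and no new label is drawn. We ask how much of the convergence guarantee extends to this procedure. Appendix A discusses other related work.

**Contribution.** We answer the question in the same model.

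- We prove that rewriting from a sufficiently biased reference needs $\exp(\Omega(\alpha^{-2/3}))$ rounds to reach error $\alpha$. Leaving the data untouched needs $O(1/\alpha)$ rounds.
- We show that the bound is sharp and find the exact asymptotic error. When candidates compete with the original chosen response, the leading constant does not depend on $K$, the DPO parameter $\beta$, or the initial policy.
- We show that the bias condition is necessary up to a constant factor, for bounded prompts and initial bias and variance at most one. Below the threshold, the error is $O(K^{-t/4})$.

### 1.1 Preliminaries

Prompts lie in $\mathbb R^d$ and responses in $\mathbb R$. The reward is $r^*(x,y)=-(y-w^{*\top}x)^2$, and we call $y-w^{*\top}x$ the *residual* of $y$. Policies have the form $\pi(\cdot|x)=\mathcal N(w^\top x,\sigma^2)$, with both $w$ and $\sigma$ trained. Let $S(z)=1/(1+e^{-z})$ and $\ell=-\log S$. The DPO loss is

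$$
\mathbb E\,\ell\left(\beta\log\frac{\pi(y_w|x)}{\pi_{\rm ref}(y_w|x)}-\beta\log\frac{\pi(y_l|x)}{\pi_{\rm ref}(y_l|x)}\right).\tag{1}
$$

**Assumption 1.**

i) The prompt $x$ is spherically symmetric and almost surely nonzero. All its moments are finite, and $\mathbb E x_1^2=1$.

ii) The two responses of an initial pair have i.i.d. residuals, independent of $x$. Their density $g$ is even, positive and Lipschitz, with finite fourth moment. The pair is labeled by the BT model with reward $r^*$.

Standard Gaussian prompts and residuals are an example. The initial data are therefore unbiased and cover the optimal response. The residuals $(V,L)$ of the initial winner and loser have density

$$
p(v,l)=2g(v)g(l)S(l^2-v^2).
$$

Let $p_0=\int p(v,0)\,dv$, and let $\nu(v)=p(v,0)/p_0$ be the density of $V$ given $L=0$.

> **Algorithm 1 (Online DPO with rewriting).** For $t=0,1,\dots$:
> 1. For each tuple $(x,y_w,y_l)$, draw $K$ independent candidates from $\pi_t(\cdot|x)=\mathcal N(w_t^\top x,\sigma_t^2)$.
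> 2. Let the winner be the response of highest reward among the candidates and the incumbent. Keep $y_l$.
> 3. Let $\pi_{t+1}$ minimize the population loss (1) on these data, with $\pi_{\rm ref}=\pi_t$.

In the *reset* version, the incumbent is the original winner. In the *cumulative* version, it is the previous round's winner. The description in K. R. Kim et al. (2025, Section 4 and Appendix B.1) admits both readings, and our results cover both.

The benchmark is their Proposition 2. With BT-labeled data of full support, and in particular with no rewriting,

$$
w_t-w^*=\frac{\beta}{\beta+2t\sigma_0^2}(w_0-w^*).\tag{2}
$$

Throughout, $c$ and $C$ are positive constants that depend only on $\beta$, $g$ and the law of $x_1$. They may change from line to line. Letter subscripts indicate further dependence.

## 2 Properties of a Single Round

### 2.1 Reduction to a Scalar Problem

Write $\lambda_t=\sigma_t^{-2}$. As a function of the residual $z$, the implicit reward $\beta\log(\pi/\pi_t)$ equals $-Az^2+2z\,\mathbf B^\top x$ plus a function of $x$, where

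$$
A=\tfrac\beta2(\sigma^{-2}-\lambda_t),\qquad \mathbf B=\tfrac\beta2\big(\sigma^{-2}(w-w^*)-\lambda_t(w_t-w^*)\big).
$$

The loss is strictly convex in $(A,\mathbf B)$, because the loser has a density given the prompt and the winner. Every point with $A>0$ corresponds to a policy.

Let $w_0-w^*=m_0u$ with $\|u\|=1$ and $m_0\ge0$. Suppose that $w_j-w^*=m_ju$ for all $j\le t$. The loss is then invariant under $\mathbf B\mapsto2(u^\top\mathbf B)u-\mathbf B$. By convexity it suffices to minimize over $\mathbf B=Bu$, so the iterates stay on one line.

Put $X=|u^\top x|$, which is almost surely positive. Multiply all residuals by the sign of $u^\top x$; this preserves the law of $(V,L)$. The candidates of round $j$ become

$$
Y_{jk}=m_jX+\sigma_j\xi_{jk},\qquad \xi_{jk}\ \text{i.i.d. }\mathcal N(0,1).
$$

Let $M$ be the candidate closest to zero, taken over round $t$ in the reset version and over rounds $0,\dots,t$ in the cumulative version. The winner $W$ is whichever of $V$ and $M$ is closer to zero. Round $t$ minimizes

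$$
\mathcal L(A,B)=\mathbb E\,\ell\big(A(L^2-W^2)+2BX(W-L)\big),\tag{3}
$$

where $(X,M)$ is independent of $(V,L)$.

When $A>0$, define the *width* $h=A^{-1/2}$ and the *peak* $a=B/A$. The fitted reward is then $-(z-aX)^2/h^2$, and the update is

$$
\lambda_{t+1}=\lambda_t+\frac{2}{\beta h_t^2},\qquad m_{t+1}=\theta_tm_t+(1-\theta_t)a_t,\qquad \theta_t=\frac{\lambda_t}{\lambda_{t+1}}.\tag{4}
$$

BT-labeled data give $(h,a)=(1,0)$, which yields (2).

### 2.2 The Fitted Reward and Its Implications

Fix $\underline x\in(0,1]$ with $\mathbb P(X\ge\underline x)\ge3/4$. The first lemma applies while the candidates are far from optimal.

**Lemma 1.** *For each $r>0$ there are $\eta_r,C_r>0$ with the following property. If $\mathbb P(X\ge\underline x,\,M\ge r)\ge1/2$ and $\mathbb P(M<0)\le\eta_r$, then (3) has a minimizer, and it satisfies $1/C_r\le A\le C_r$ and $|B|\le C_r$.*

When the candidates are nearly optimal, only losers near zero matter. Let $\tilde{\mathbb E}$ denote expectation when $V$ has density $\nu$ and is independent of $(X,M)$. All norms $\|\cdot\|_k$ of random variables refer to $\tilde{\mathbb E}$. Define

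$$
\rho=\min_{a'}\|W-a'X\|_3,\quad \omega(v)=\int S(v^2-z^2)\,dz,\quad \chi(v)=\int(v^2-z^2)S(v^2-z^2)\,dz.
$$

**Lemma 2.** *There is a constant $s_0\in(0,1)$ with the following property. If $\|M\|_{48}\le s\le s_0$ and $\rho\ge s^3>0$, then (3) has a minimizer, and it has $A>0$. With $U=(W-aX)/h$,*

$$
c\rho\le h\le C\rho,\qquad \|U\|_3\le C,\qquad |\tilde{\mathbb E}\chi(U)|\le Cs^{3/4}.\tag{5}
$$

*Moreover, for every real $F$,*

$$
\Big|(F-a)\,\tilde{\mathbb E}[X^2\omega(U)]-\tilde{\mathbb E}[X(FX-W)\omega(U)]\Big|\le C\rho s^{3/4}.\tag{6}
$$

**Lemma 3.** *In the setting of Lemma 2, suppose that $|M|\le|mX+\sigma\xi|$, where $\xi$ is standard normal and $0<\sigma\le m$. Then*

$$
m-a\ge c\rho^2/m-C(\sigma+\rho s^{3/4}).
$$

These lemmas suggest the following picture, which Appendix C makes rigorous.

- **The fit follows the winners.** The width is comparable to the spread of the winners, and the peak is a weighted regression on them. A narrow policy supplies most of the winners, so DPO learns a reward that peaks near the policy's own mean.
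- **Progress comes from rare winners.** At error $m$, a fraction of order $m$ of the original winners beats the policy, by a distance of order $m$. Hence $\rho\asymp m^{4/3}$, and the peak is ahead of the mean by only $\rho^2/m\asymp m^{5/3}$.
- **The moving reference averages the peaks.** By (4), the newest peak has weight about $1/t$. This leads to $dm/d\log t\asymp-m^{5/3}$.

## 3 Learning Dynamics under Rewriting

### 3.1 A Sharp Lower Bound

Let $I_n=\int z^nS(-z^2)\,dz$ and

$$
\Gamma=\tfrac3{16}\,(3I_0/2)^{3/2}I_2^{-1/2}\approx0.464.
$$

In the reset version, let $R=\nu(0)\,\mathbb EX^4$. In the cumulative version, let

$$
R=\nu(0)\,\mathbb EX^4+K\sum_{j\ge0}\mathbb E\big[X^4\,\pi_j(w^{*\top}x\,|\,x)\big].
$$

**Theorem 1 (Logarithmic convergence).** *Under Assumption 1, there are constants $\varepsilon\in(0,1)$ and $C_0$, depending only on $\beta$, $g$ and the law of $x_1$, with the following property. Let $K\ge1$ and suppose that*

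$$
\Lambda:=\frac{m_0\min(m_0,1)}{\sigma_0^2}\ge C_0\log(2K).\tag{7}
$$

*Then every round of Algorithm 1 has a unique minimizer, and one of the following holds.*

*i) $\|w_t-w^*\|>\varepsilon$ for all $t\ge0$.*

*ii) $R$ is finite and, as $t\to\infty$,*

$$
\|w_t-w^*\|\sim\frac{\Gamma}{R}\,(\log t)^{-3/2},\qquad \sigma_t^2=\Theta\Big(\frac1{t\log^4t}\Big).
$$

*In particular, the error is always $\Omega((\log t)^{-3/2})$, and ii) holds whenever $m_0\le\varepsilon$.*

Condition (7) holds for any fixed $\sigma_0$ once $m_0$ is large, and for any fixed $m_0>0$ once $\sigma_0$ is small. We note three consequences.

- **Better data can be exponentially worse.** Rewriting never lowers the reward of a winner and never turns a correctly ordered pair into a misordered one. Yet it raises the number of rounds from $O(1/\alpha)$ to $\exp(\Omega(\alpha^{-2/3}))$.
- **The optimal response loses likelihood.** In case ii), $\mathbb E\log\pi_t(w^{*\top}x|x)=-\Theta(t\log t)$, although $w_t\to w^*$. Without rewriting, this quantity tends to $+\infty$.
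- **Relabeling is essential to (2).** A fresh BT label for each rewritten pair restores $(h,a)=(1,0)$. Full support alone does not.

Tuning $\beta$ cannot make the convergence geometric.

**Corollary 1.** *Assume (7) and $m_0\le\varepsilon$, and let round $t$ use an arbitrary parameter $\beta_t\in(0,\beta]$. Then $R<\infty$ and $\liminf_t t^{3/2}\|w_t-w^*\|\ge\Gamma/R$.*

By comparison, the schedule $\beta_t=2^{-t}\beta$ gives error $O(2^{-t})$ without rewriting.

### 3.2 Tightness of the Bias Threshold

Let $\delta=m_0/\sigma_0$ be the standardized bias.

**Theorem 2 (Geometric convergence).** *Under Assumption 1, suppose that the prompts are bounded and $\sigma_0\le1$. There is a constant $C_0'$ such that, if $\log K\ge C_0'(1+\delta^2)$, then every round has a unique minimizer and*

$$
\sigma_t\le\sigma_0K^{-t/4},\qquad\|w_t-w^*\|\le C(1+\delta)\,\sigma_0K^{-t/4}.
$$

For $m_0\le1$, condition (7) reads $\delta^2\ge C_0\log(2K)$, so the two theorems locate the threshold at $\log K\asymp\delta^2$. This is also the scale at which $K$ draws from the initial policy already reach the optimal response.

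## 4 Conclusion

The $1/t$ guarantee for the linear alignment model does not extend to rewriting. Rewriting is much faster than the benchmark when the initial candidates already reach the optimum. Under a larger bias, the policy is fitted mostly to its own samples, and its error decays no faster than $(\log t)^{-3/2}$.

These results concern population dynamics over many rounds, so they do not conflict with gains observed after two rounds of language-model training. We have not determined the constant in the threshold, or whether case i) of Theorem 1 occurs for some $g$.

# Appendix

## A Related Work

**Data Quality in DPO.** The model, the rewriting procedure and the benchmark (2) come from K. R. Kim et al. (2025). Pan et al. (2025) show that, for independent winners and losers, unrestricted DPO learns the logarithm of their density ratio. Lemma 2 has the same intuition, but concerns a quadratic fit to dependent pairs. Pan et al. also analyze the gradient of the opposite scheme, with fixed winners and on-policy losers. Pukdee et al. (2026a,b) study the reward learned from non-BT data, including best-of-$N$ data. These works do not give rates for repeated rewriting.

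**Online and Iterative DPO.** J. Kim et al. (2026) prove fast convergence of on-policy DPO with BT labels and a fixed reference. Chen et al. (2026) exhibit oscillation and entropy collapse when the sampler and the reference both evolve. The exponential lower bound of Xie et al. (2024) arises because good responses are too rare to be sampled. Theorem 1 holds with infinite data that cover the optimum, so the delay is caused by the editing of those data.

**Premature Convergence.** Repeatedly fitting a Gaussian to selected samples can shrink its variance before its mean reaches the optimum. This is well known for estimation-of-distribution algorithms (Grahl et al., 2005), and our mechanism is related. Here the surviving original winners keep the mean moving, and their contribution determines the exponent $3/2$.

## B Technical Lemmas

Let $H(v)=\int\ell(z^2-v^2)\,dz$.

**Lemma 4.** *The functions $\omega(v)-2|v|$, $\chi(v)-\frac43|v|^3$ and $H(v)-\frac43|v|^3$ are bounded and continuous. Also $\omega(0)=I_0$, $\chi(0)=-I_2$, $\omega(v)\asymp1+|v|$ and $H(v)\asymp1+|v|^3$.*

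*Proof.* Each of $|S(y)-\mathbf 1_{y>0}|$, $|yS(y)-y_+|$ and $|\ell(-y)-y_+|$ is at most $Ce^{-|y|/2}$. Set $y=v^2-z^2$, use $|y|\ge(|v|-|z|)^2$, and integrate over $z$. The last two claims follow because $\omega$ and $H$ are positive and continuous. ∎

In particular, (5) implies $\|\omega(U)\|_3\le C$ and $c\le\tilde{\mathbb E}[X^2\omega(U)]\le C$.

**Lemma 5.** *Let $\Lambda\ge1$ and let $\xi_{jk}$ be standard normal for $j\ge0$ and $1\le k\le K$. Then*

$$
\Big\|\sup_{j,k}|\xi_{jk}|(1+j/\Lambda)^{-7/16}\Big\|_3\le C\sqrt{\log(2K\Lambda)}.
$$

*Proof.* For $v\ge1$, the supremum exceeds $v$ with probability at most

$$
2K\sum_je^{-v^2(1+j/\Lambda)^{7/8}/2}\le CK\Lambda e^{-v^2/4}.
$$

Integrate the minimum of this bound and one. ∎

## C Proofs

### C.1 Proofs Related to Section 2

#### C.1.1 Proof of Lemma 1

Let $\mathcal L^+$ be the loss with $|M|$ in place of $M$. On the event $\{X\ge\underline x,\ M\ge r,\ |V|<r,\ |L|<r\}$ we have $W=V$. There the argument of $\ell$ changes sign when $V$ and $L$ are swapped. We also have $\ell(y)+\ell(-y)\ge|y|$, and $p\ge c_r$ on $[-r,r]^2$. Therefore both losses are at least $c_r(|A|+|B|)$. Both equal $\log2$ at the origin, so both have minimizers, and these satisfy $|A|+|B|\le C_r$.

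It remains to bound $A$ from below. Consider $\mathcal L^+$ first, and let $B_0$ minimize $\mathcal L^+(0,\cdot)$. Given $|V|$ and $|L|$, the signs of $V$ and $L$ are independent and uniform. Hence

$$
\partial_B\mathcal L^+(0,0)=-\mathbb E\big[X|M|;\ |V|\ge|M|\big]\le0,
$$

so $B_0\ge0$. Next,

$$
-\partial_A\mathcal L^+(0,B_0)=\mathbb E\big[(L^2-W^2)\,S(2B_0X(L-W))\big].
$$

Average over the two signs. The logistic factor averages to $1/2$ when $|V|<|M|$, and to at most $1/2$ otherwise. In the second case the integrand is negative only if $|L|<|M|$, and its average is then at least $(L^2-V^2)/2$. Thus

$$
-\partial_A\mathcal L^+(0,B_0)\ge\tfrac12\mathbb E\big[L^2-V^2;\ \min(|V|,|L|)<|M|\big]\ge c_r.
$$

For the last inequality, note that the event is symmetric in $(V,L)$. Symmetrizing gives the nonnegative integrand $g(v)g(l)(l^2-v^2)\tanh\frac{l^2-v^2}2$, and $|M|\ge r$ with probability at least $1/2$.

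Since $|W|\le|V|$, the fourth moment of $g$ bounds $|\partial_A\mathcal L^+|$ and $\partial_A^2\mathcal L^+$ by $C$. A small step in $A$ and convexity give, respectively,

$$
\min\mathcal L^+\le\mathcal L^+(0,B_0)-c_r,\qquad \mathcal L^+(A,B)\ge\mathcal L^+(0,B_0)-CA_+.
$$

Finally, $|\mathcal L-\mathcal L^+|\le4|B|\,\mathbb E[X|V|;M<0]\le C_r\sqrt{\eta_r}$ at both minimizers. For small $\eta_r$, the minimizer of $\mathcal L$ therefore has $\mathcal L^+(A,B)\le\mathcal L^+(0,B_0)-c_r/2$. This forces $A\ge c_r/(2C)$. ∎

#### C.1.2 Proof of Lemma 2

For arbitrary $h>0$ and $a$, let $U=(W-aX)/h$ and $\Psi(h,a)=h(1+\|U\|_3^3)$. Let $\mathcal K=\{\Psi\le C_1\rho\}$, where $C_1$ is a large absolute constant chosen below. We have $\Psi\ge h+\rho^3/h^2$ and $\rho\le\|W\|_3\le s$. So on $\mathcal K$,

$$
\rho/\sqrt{C_1}\le h\le C_1\rho,\qquad\|U\|_3\le\sqrt{C_1},\qquad|a|\le Cs.
$$

In particular, $\mathcal K$ is compact.

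Substitute $l=aX+hz$. Up to nonzero constant factors, $\mathcal L/h$, $\partial_h\mathcal L$ and $\partial_a\mathcal L$ have the form

$$
\mathbb E_{X,M}\iint k\;p(v,aX+hz)\,dz\,dv,\tag{8}
$$

where $k$ is, respectively,

$$
\ell(z^2-U^2),\qquad(U^2-z^2)S(U^2-z^2),\qquad X(U-z)S(U^2-z^2).
$$

Replacing $p(v,aX+hz)$ by $p(v,0)$ turns (8) into

$$
p_0\tilde{\mathbb E}H(U),\qquad p_0\tilde{\mathbb E}\chi(U),\qquad p_0\tilde{\mathbb E}[XU\omega(U)].
$$

We show that this replacement has error at most $Cs^{3/4}$ on $\mathcal K$.

Let $T=1+|U|^3+X^3$ and $Q=|a|X+h+|M|$. Then $h|U|\le Q$ and $\|Q\|_{48}\le Cs$. The estimates in the proof of Lemma 4 give $\int|k||z|^i\,dz\le C(1+|U|)^iT$ for $i=0,1$. Assumption 1 gives $|p(v,l)-p(v,0)|\le Cg(v)|l|$. The error is therefore at most $C\,\mathbb E_{V\sim g}[QT]$. We split this expectation in two.

- On $\{Q\le s^{3/4}\}$ we have $|M|\le1$. Given $(X,M)$, the law of $W$ under $V\sim g$ is then at most $C$ times its law under $V\sim\nu$. This holds because $g\le C\nu$ on $[-1,1]$ and $\nu$ has positive mass outside $[-1,1]$. So this part is at most $Cs^{3/4}\tilde{\mathbb E}T\le Cs^{3/4}$.
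- The event $\{Q>s^{3/4}\}$ has probability at most $Cs^{12}$. Since $h\ge cs^3$, we have $QT\le Q(1+X^3)+Cs^{-9}Q^4$, whose $L^2$ norm is at most $Cs^{-5}$. By Cauchy–Schwarz, this part is at most $Cs$.

By Lemma 4, $\mathcal L/(p_0\Psi)$ thus lies between two positive absolute constants on $\mathcal K$, once $s_0$ is small given $C_1$. Taking $h=\rho$ and the value of $a$ that attains $\rho$ gives $\Psi=2\rho$. On the boundary of $\mathcal K$ we have $\Psi=C_1\rho$. For large $C_1$, the minimum of $\mathcal L$ over $\mathcal K$ is therefore interior. By convexity in $(A,B)$, it is the global minimum.

Both derivatives vanish there. This gives (5) and $|\tilde{\mathbb E}[XU\omega(U)]|\le Cs^{3/4}$. Substituting $hU=(F-a)X-(FX-W)$ gives (6). ∎

#### C.1.3 Proof of Lemma 3

Let $\bar Z$ be the truncation of $mX-W$ to $[0,2mX]$. Then $|mX-W-\bar Z|\le\sigma|\xi|$. Put

$$
N=\|\bar Z\|_3,\qquad P=\tilde{\mathbb E}[X\bar Z\omega(U)]\ge0,\qquad\eta=\sigma+\rho s^{3/4}.
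$$

We have $N\ge\rho-C\sigma$. Equation (6) with $F=m$ gives

$$
m-a\ge cP-C\eta,\qquad|m-a|\le C(P+\eta).
$$

It therefore suffices to prove that $\rho^2/m\le C(P+\eta)$.

If $N<\rho/2$, then $\rho\le C\sigma$, and the claim follows from $\rho\le\|W\|_3\le Cm$.

Otherwise $h\le CN$. We have $\bar Z\le2mX$ and $\bar Z\le h|U|+|m-a|X+\sigma|\xi|$. Since $|U|\le C\omega(U)$,

$$
N^3\le2m\,\tilde{\mathbb E}[X\bar Z^2]\le Cm\big(hP+N|m-a|+N\sigma\big)\le CmN(P+\eta).
$$

Dividing by $mN$ proves the claim. ∎

### C.2 Proofs Related to Section 3

#### C.2.1 Proof of Theorem 1

We track a level $F_t$ such that, for most tuples, every candidate lies above $F_tX$. Let $\tau=\inf\{t:m_t\le\varepsilon\}$. Define the margins

$$
b_j=m_j/31\quad(j\le\tau),\qquad b_j=b_\tau(\sigma_j/\sigma_\tau)^{1/8}\quad(j>\tau),
$$

and set

$$
F_t=\min_{j\le t}(m_j-b_j),\qquad\Xi_t=\max_{j\le t,\,k\le K}\sigma_j|\xi_{jk}|/b_j.
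$$

We prove by induction that

$$
b_j/\sigma_j\ge c_*\Lambda^{1/16}(\Lambda+j)^{7/16}.\tag{I}
$$

The constants are chosen in this order: $\varepsilon$ in Step 2, then $c_*$ depending on $\varepsilon$, and finally $C_0$.

Suppose that (I) holds for all $j\le t$. On $\{X>\Xi_t\}$, every candidate drawn so far exceeds $F_tX$. Lemma 5 gives

$$
\|\Xi_t\|_3^2\le Cc_*^{-2}\log(2K\Lambda)/\Lambda.
$$

By (7), a large $C_0$ makes $\|\Xi_t\|_3$, $\mathbb P(X\le\Xi_t)$ and all the ratios $\sigma_j/b_j$ as small as we wish, uniformly in $t$. In particular,

$$
\mathbb P(X\ge\underline x,\ M\ge F_t\underline x)\ge1/2.\tag{9}
$$

**Step 1: the policy is narrow when it first comes close.** We show that, for $j\le\tau$,

$$
m_j>0,\qquad\lambda_jm_j^2\ge c_\varepsilon(\Lambda+j).\tag{10}
$$

This implies (I) for such $j$, and it holds at $j=0$.

Suppose that (10) holds up to some $t<\tau$. For $j\le t$ we have $F_j\ge\varepsilon/2$, and $M<0$ in round $j$ requires $X\le\Xi_j$. By (9), Lemma 1 applies to rounds $0,\dots,t$ with $r=\varepsilon\underline x/2$. Hence

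$$
c_\varepsilon\le\lambda_{j+1}-\lambda_j\le C_\varepsilon,\qquad|\lambda_{j+1}m_{j+1}-\lambda_jm_j|\le C_\varepsilon\qquad(j\le t).
$$

Since $\lambda_0m_0\ge\Lambda$, we get $\lambda_tm_t\ge\Lambda-C_\varepsilon t$. Also $\lambda_tm_t\ge\varepsilon\lambda_t\ge c_\varepsilon t$. Together these give $\lambda_tm_t\ge c_\varepsilon(\Lambda+t)$. For large $C_0$,

$$
m_{t+1}\ge\frac{\lambda_tm_t-C_\varepsilon}{\lambda_tm_t/\varepsilon+C_\varepsilon}\ge\frac\varepsilon2,\qquad\lambda_{t+1}m_{t+1}^2\ge\frac\varepsilon4\lambda_tm_t.
$$

This proves (10) at $t+1$. The resulting constant comes only from Lemma 1, so it does not deteriorate with $t$.

If $\tau=\infty$, case i) holds. From now on, assume $\tau<\infty$.

**Step 2: the policy stays narrow.** Let $C_2$ be twice the constant $C$ of Lemma 3. For $t\ge\tau$ we prove (I) together with

$$
F_t\ge30b_t,\tag{II}
$$

$$
m_j+C_2\sigma_j\ \text{ is nonincreasing for }\tau\le j\le t.\tag{III}
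$$

All three hold at $t=\tau$. Assume that they hold up to $t$, and write $F=F_t\le m_\tau\le\varepsilon$.

The minimum defining $F$ is attained at some $J\in[\tau,t]$, and $F_J=F$. By (II), (III) and $C_2\sigma_J\le b_J$,

$$
F\le m_t\le F+2b_J\le2F,\qquad\sigma_t\le b_t\le F.\tag{11}
$$

Let $Y=Y_{t1}=m_tX+\sigma_t\xi$. In both versions $|W|\le|M|\le|Y|$, so $\|M\|_{48}\le s:=CF$. On the event in (9), $W=V$ whenever $|V|<F\underline x$. Therefore

$$
\rho^3\ge c\inf_y\int_{|v|<F\underline x}|v-y|^3\,dv\ge cF^4.\tag{12}
$$

For small $\varepsilon$, Lemmas 2 and 3 apply.

*Proof of (I).* We have $h_t\le Cs\le Cm_\tau$, and the same bound holds in every round since $\tau$. By (4) and (10), $\lambda_{t+1}m_\tau^2\ge c_\varepsilon(\Lambda+t+1)$. Now (I) follows from (10) and the identity

$$
b_{t+1}/\sigma_{t+1}=\tfrac1{31}(\lambda_\tau m_\tau^2)^{1/16}(\lambda_{t+1}m_\tau^2)^{7/16}.
$$

*Proof of (II).* Let $Z=FX-W$ and $\Delta_t=(F-a_t)_+$. By (6) and Hölder's inequality,

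$$
\Delta_t\le C\|XZ_+\|_{3/2}+CF^{7/4}.\tag{13}
$$

We always have $Z\le FX+|Y|$. On $\{X>\Xi_t\}$, the inequality $Z>0$ forces $W=V$, and hence $|V|\le|Y|$. Given $(X,Y)$, the last event has probability at most $C|Y|$. So this part contributes at most $CF^{5/3}$ to the norm. On $\{X\le\Xi_t\}$, (11) gives $XZ_+\le4F\Xi_t^2$. For small $\varepsilon$ and large $C_0$, we conclude that

$$
\Delta_t\le CF^{5/3}+CF\|\Xi_t\|_3^2\le F/32.
$$

Put $\zeta=1-\theta_t^{1/16}$, so that $b_{t+1}=(1-\zeta)b_t$ and $1-\theta_t\le16\zeta$. From (4) and $m_t\ge F+b_t$,

$$
m_{t+1}-b_{t+1}\ge F-(1-\theta_t)\Delta_t-15\zeta b_t.
$$

Consequently,

$$
F_{t+1}\ge F_t-(1-\theta_t)\Delta_t-15(b_t-b_{t+1}).\tag{14}
$$

Each subtracted term is at most $\zeta F/2$. Thus $F_{t+1}\ge(1-\zeta)F\ge30b_{t+1}$.

*Proof of (III).* By (11) and (12), $\rho/m_t\ge cF^{1/3}$, which dominates $s^{3/4}$ for small $\varepsilon$. Lemma 3 then gives $m_t-a_t\ge cm_t^{5/3}-C_2\sigma_t/2$. Since $(1-\theta_t)\sigma_t\le2(\sigma_t-\sigma_{t+1})$,

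$$
m_{t+1}+C_2\sigma_{t+1}\le m_t+C_2\sigma_t-c(1-\theta_t)m_t^{5/3}.\tag{15}
$$

This completes the induction.

The precision $\lambda_t$ grows at least linearly, so $\sigma_t\to0$ and $\sum_t(1-\theta_t)=\infty$. By (15), $m_t$ converges, and its limit must be zero.

**Step 3: the lower bound.** From here on, implicit constants may depend on the whole instance, but not on $t$ or the value of $X$.

Given $X$, the density of $Y_{jk}$ with $j\le t$ at any point $y<F_tX$ is at most

$$
\sigma_j^{-1}e^{-b_j^2X^2/(2\sigma_j^2)}\le C\sigma_j^3b_j^{-4}X^{-4}.\tag{16}
$$

These bounds are summable, because $\sigma_j^3b_j^{-4}=O(\sigma_j^{5/2})=O(j^{-5/4})$. So on $y<F_tX$, the conditional densities of $V$ and of all candidates sum to $O(1+X^{-4})$. The same bound holds there for the conditional density $q_t(y|X)$ of $W$ under $\tilde{\mathbb E}$.

Consider the event

$$
\mathcal E=\{-(m_t+F^2)X<W<FX\}.
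$$

On $\mathcal E$ we have $0<Z\le4FX$. The density bound gives

$$
\|XZ\mathbf 1_{\mathcal E}\|_{3/2}=O(F^{5/3}).\tag{17}
$$

If $W\le-(m_t+F^2)X$, then $|W|\le|Y|$ forces $F^2X\le\sigma_t|\xi|$. In that case $0\le Z\le4\sigma_t|\xi|/F$, and $\sigma_t=O(b_t^8)=O(F^8)$. Hence (13) yields $\Delta_t=O(F_t^{5/3})$.

Let $G_t=F_t-15b_t$, which lies in $[F_t/2,F_t]$ and tends to zero. By (14),

$$
G_{t+1}\ge G_t-O\big((1-\theta_t)G_t^{5/3}\big).
$$

For large $t$, this gives $G_{t+1}^{-2/3}\le G_t^{-2/3}+O(1-\theta_t)$. Since $1-\theta_t\le\log(\lambda_{t+1}/\lambda_t)$, summation gives

$$
F_t^{-2/3}=O(\log\lambda_t).\tag{18}
$$

As $b_t=O(\lambda_t^{-1/16})$, it follows that $b_t=O(F_t^2)$. By (11) and $F_J=F$, we get $m_t=F+O(F^2)$.

If $W\ge FX$, then $|Z|\le(m_t-F)X+\sigma_t|\xi|$. Combining the two cases outside $\mathcal E$,

$$
\|Z\mathbf 1_{\mathcal E^c}\|_3=O(F^2).\tag{19}
$$

**Step 4: the constant.** Fix $X>0$ and $v\in(-1,1)$. The density $q_t(vFX|X)$ is a sum over the competing responses. Each term is that response's density at $vFX$, times the probability that all the others are farther from zero. By the summed density bound, these probabilities tend to one uniformly over the responses.

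In the reset version, (16) shows that the candidates' densities tend to zero, so $q_t(vFX|X)\to\nu(0)$. In the cumulative version, dominated convergence gives the limit $\nu(0)+K\sum_j\pi_j(w^{*\top}x|x)$. In both versions, $R$ is the expectation of $X^4$ times the limit, and (16) shows that $R<\infty$.

Substitute $W=vFX$. Since $X^4q_t=O(1+X^4)$, dominated convergence gives

$$
\tilde{\mathbb E}[Z^3;\mathcal E]\sim4RF^4,\qquad\tilde{\mathbb E}[XZ^2;\mathcal E]\sim\tfrac83RF^3.\tag{20}
$$

Also, the probability of $\mathcal E$ tends to zero, because it does so given each $X>0$.

Equations (5), (12), (19) and (20), together with $\rho\le\|Z\|_3$, show that $h_t\asymp F^{4/3}$. Equations (6), (17) and (19) show that $|F-a_t|=O(F^{5/3})=o(h_t)$. Hence

$$
\|U+Z\mathbf 1_{\mathcal E}/h_t\|_3\to0,\tag{21}
$$

and $U\to0$ in probability.

By Lemma 4, $\tilde{\mathbb E}[\chi(U)-\frac43|U|^3]\to-I_2$. Combining this with (5), (20) and (21) gives

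$$
h_t^3\sim\frac{16R}{3I_2}F^4.\tag{22}
$$

Next, $X^2\omega(U)$ is bounded in $L^2$, so $\tilde{\mathbb E}[X^2\omega(U)]\to I_0$. Lemma 4 and (21) also give $\|(\omega(U)-2Z/h_t)\mathbf 1_{\mathcal E}\|_3\to0$. By Hölder's inequality with (17) and (19), followed by (20),

$$
\tilde{\mathbb E}[XZ\omega(U)]=\frac{16RF^3}{3h_t}+o(F^{5/3}).
$$

Inserting these estimates and (22) into (6), and using $m_t=F+O(F^2)$, we obtain

$$
m_t-a_t\sim\kappa m_t^{5/3},\qquad\kappa=\frac{I_2^{1/3}}{I_0}\Big(\frac{16R}3\Big)^{2/3}.
$$

By (4), $m_{t+1}^{-2/3}-m_t^{-2/3}\sim\frac23\kappa(1-\theta_t)$. Since $(2\kappa/3)^{-3/2}=\Gamma/R$, summation gives

$$
m_t\sim\frac\Gamma R\Big(\sum_{j<t}(1-\theta_j)\Big)^{-3/2}.\tag{23}
$$

Finally, the increments $\lambda_{t+1}-\lambda_t=2/(\beta h_t^2)$ are bounded away from zero. By (18) and (22), they are $O(\log^4\lambda_t)$. Therefore $\theta_t\to1$ and

$$
\sum_{j<t}(1-\theta_j)\sim\log\lambda_t\sim\log t.
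$$

This proves the formula for $\|w_t-w^*\|=m_t$. Then (22) gives $h_t^{-2}\asymp\log^4t$, so $\lambda_t\asymp t\log^4t$. ∎

#### C.2.2 Proof of Corollary 1

Here $\tau=0$, so Step 1 reduces to its base case. Up to (23), the remaining steps use the DPO parameter only through (4) and the bound $\lambda_{t+1}-\lambda_t\ge2/(\beta h_t^2)$. The update for $m_t$ keeps its form, and this bound still holds when $\beta_t\le\beta$. The sum in (23) is at most $t$, which proves the claim. ∎

#### C.2.3 Proof of Theorem 2

Let $\bar x$ be an upper bound for $X$. Put $D=\max(\delta,D_0)$, where the constant $D_0\ge1$ is chosen below. A large $C_0'$ makes $(\log K)/D^2$ as large as we wish. We prove by induction that

$$
|m_t|\le D\sigma_t,\qquad\sigma_{j+1}\le K^{-1/4}\sigma_j\quad(j<t).
$$

Given $X$, each candidate of round $t$ has density at least

$$
\frac{e^{-(D\bar x+1)^2/2}}{\sqrt{2\pi}\,\sigma_t}\ge\frac{K^{-1/4}}{\sigma_t}
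$$

on $[-\sigma_t,\sigma_t]$. Hence $\mathbb P(|M|>v\sigma_t)\le\exp(-2vK^{3/4})$ for $0\le v\le1$. On $\{|M|>\sigma_t\}$ we use $|M|\le|Y_{t1}|$ and Cauchy–Schwarz. This gives

$$
\|M\|_{48}\le C\sigma_tK^{-3/4}+CD\sigma_te^{-K^{3/4}/48}\le s:=\sigma_tK^{-1/2}\le s_0.
$$

The conditional density of $W$ is at most $\sup\nu+K\sum_{j\le t}\sigma_j^{-1}\le CK/\sigma_t$. So $\rho\ge c\sigma_t/K\ge s^3$. Lemma 2 applies, and

$$
\sigma_{t+1}\le\sqrt{\beta/2}\,h_t\le Cs\le K^{-1/4}\sigma_t.
$$

It remains to control the mean. For $|y|\le2s$, the densities of $Y_{jk}$ at $y$ and $-y$ have ratio

$$
\exp(2m_jXy/\sigma_j^2)\le\exp(4D\bar xK^{-1/2})\le2.
$$

The density $\nu$ is even, and selection depends only on absolute values. The conditional density of $W$ therefore obeys the same ratio bound.

The event $\{X\ge\underline x,\ |W|\le2s\}$ has probability at least $1/2$. So with probability at least $1/6$, we have $X\ge\underline x$ and $a_tW\le0$. On that event $|W-a_tX|\ge|a_t|\underline x$, and (5) gives $|a_t|\le Ch_t$. By (4),

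$$
\frac{|m_{t+1}|}{\sigma_{t+1}}\le\sqrt{\theta_t}\,\frac{|m_t|}{\sigma_t}+\sqrt{\frac2\beta}\,\frac{|a_t|}{h_t}\le\frac D2+C.
$$

Choosing $D_0\ge2C$ completes the induction. ∎
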